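# On the power of residual tests for self-exciting point processes

Claude

*Autonomous unpublished manuscript*

> A fitted Hawkes model is usually accepted when its rescaled inter-event times look standard exponential. We ask how wrong an accepted model can be if, apart from mild regularity, we know only that events do not lower the true intensity at the moment they occur. The answer is the value $g(0)$ of the fitted kernel at the origin. If $g(0)=0$, and also under infill asymptotics, the bootstrap test of Kling and Vetter is uniformly consistent against all such processes, although it ignores the order of the residuals. In general, the smallest detectable Pearson divergence per unit time is $g(0)$ plus a term of exact order $T^{-\gamma/(2\gamma+1)}$, where $T$ is the horizon and $\gamma$ a Hölder exponent. A weighted residual statistic attains this boundary, and no test improves on it.

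## 1 Introduction

Hawkes processes are the standard models for events that make further events more likely, such as earthquakes or trades. Their intensity is a baseline plus one copy of a kernel $g$ for each past event. A fitted model is commonly checked as in Ogata (1988). One integrates the fitted intensity between successive events and compares these residuals with the standard exponential law.

Recent work has mainly addressed the effect of parameter estimation on the level of such checks; see Reynaud-Bouret et al. (2014) and El-Aroui (2025). Kling and Vetter (2024) compare the empirical Laplace transform of the residuals with $(1+u)^{-1}$ and use a bootstrap, whose level they justify for inhomogeneous Poisson models. Baars et al. (2025) obtain distribution-free limits and consistency results for a different statistic, based on the compensated counting process.

Our question is what one learns when the residual test accepts. At first sight one learns little, since the test sees only a one-dimensional marginal. A process can have exponential gaps without being Poisson (Moran, 1967), and wrong models can pass the rescaling test (Pillow, 2009). Gneiting et al. (2007) make the same point about forecasts. However, someone who fits a Hawkes model usually believes at least that the data are self-exciting. We have not found a study of what this qualitative assumption adds.

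We show that under this assumption the shortest residuals give an upper confidence bound for the Pearson divergence between the true and the fitted intensity. The true intensity may depend on the entire past and on unobserved covariates. Under the null hypothesis the bound converges to $g(0)$. For kernels with $g(0)=0$, exponential marginals therefore force the model to be correct. For exponential or Omori kernels a divergence of $g(0)$ remains, and we prove that no test can exclude it.

The closest earlier work is Petrillo (2026). Strengthening a second-order observation of Hawkes (1971), he proves that a stationary Hawkes process with a continuous non-zero kernel is a Cox process exactly when the kernel is exponential. Given the past, his latent rate has a Gamma law. Our lower bound needs a representation for every kernel, so Cox processes cannot provide it. We keep the Gamma law and construct a latent rate with feedback, in a way that resembles the posterior matching scheme of Shayevitz and Feder (2011). The use of mixtures for lower bounds is classical (Ingster and Suslina, 2003). Minimax tests within the class of Poisson processes are studied by Ingster and Kutoyants (2007) and Fromont et al. (2011).

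Section 2 defines the model and the statistics. Section 3 states the conditions and results, Section 4 gives examples, and Section 5 contains the proofs.

## 2 Setting

Let $N$ be a simple point process on $(0,\infty)$ with events $t_1<t_2<\dots$, and put $t_0=0$. At stage $n$ it is observed up to time $T=T_n\ge1$, where $T_n\to\infty$. The null hypothesis states that its intensity is
$$\lambda_\theta(t)=\mu(t,\theta)+\int_{(0,t)}g(t-s,\theta)\,dN(s)\quad\text{for some }\theta\in\Theta .$$
We write $P_\theta$ for the corresponding law and $\kappa(\theta)=g(0,\theta)$ for the jump of $\lambda_\theta$ at an event.

The functions $\mu$ and $g$ may depend on $n$. If they do not, we have the usual long-span asymptotics. The infill setting of Chen and Hall (2013) and Kling and Vetter (2024) has baseline $a_n\mu$ and kernel $g$ on $[0,1]$. Stretching time by $T=a_n$ turns these into $\mu(t/T,\theta)$ and $T^{-1}g(t/T,\theta)$ and leaves the residuals unchanged. In that setting $\kappa(\theta)=O(1/T)$.

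The residuals are $\tau_i(\theta)=\int_{t_{i-1}}^{t_i}\lambda_\theta(t)\,dt$. With $0/0=0$ and a positive integrable weight $\beta$, set
$$G_n(u,\theta)=\frac1{N(T)}\sum_{i=1}^{N(T)}e^{-u\tau_i(\theta)}-\frac1{1+u},\qquad \|G\|^2=\int_0^\infty G(u)^2\beta(u)\,du .$$
Let $\hat\theta_n$ be a maximum likelihood estimator. The *bootstrap test* rejects when $\|G_n(\cdot,\hat\theta_n)\|$ reaches the empirical $(1-\alpha)$-quantile of the same statistic over paths simulated from $P_{\hat\theta_n}$ and refitted. Any number of simulated paths is allowed.

The true law $Q$ need not belong to the model. We assume that $N$ has a predictable intensity $\lambda$ for the filtration $\mathcal F_t=\mathcal F_0\vee\sigma(N(s):s\le t)$, where $\mathcal F_0$ may contain a prehistory or latent variables. Let $h_i$ be the hazard function of $t_{i+1}-t_i$ given $\mathcal F_{t_i}$, so that $\lambda(t_i+x)=h_i(x)$ up to the next event. We measure lack of fit by the Pearson divergence per unit time,
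$$D_n(\theta)=\frac1T\int_0^T\frac{(\lambda(t)-\lambda_\theta(t))^2}{\lambda_\theta(t)}\,dt .$$

Here is the intuition for why residuals see this quantity. Just after an event, the rescaled process has hazard $\lambda(t_i+)/\lambda_\theta(t_i+)$. If $\kappa(\theta)=0$ and $\lambda$ does not jump down, this is at least $\lambda(t_i)/\lambda_\theta(t_i)$. Events sample time in proportion to $\lambda$, so the frequency of very short residuals bounds $\int\lambda^2/\lambda_\theta$ from above. To allow for a jump in the model we use the weights $w_i(\theta)=1+\kappa(\theta)/\lambda_\theta(t_i)$ and define
$$\widehat D_n(u,\theta)=\frac1T\Big\{(1+u)\sum_{i=1}^{N(T)-1}w_i(\theta)e^{-u\tau_{i+1}(\theta)}-2N(T)+\int_0^T\lambda_\theta(t)\,dt\Big\}.$$

## 3 Results

Fix $\gamma\in(0,1]$ and set
$$u_n=T^{1/(2\gamma+1)},\qquad r_n=T^{-\gamma/(2\gamma+1)} .$$
The first condition concerns the model and is assumed throughout. It does not require identifiability.

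**Condition 1.** The set $\Theta\subset\mathbb R^d$ is compact. There are constants $\mu_*>0$, $K_0\ge1$, $\eta<1$ and non-increasing functions $\bar g=\bar g_n$ with $\bar g(0)+\int_0^\infty\bar g\le K_0$ such that, for all $n,\theta,\theta'$, $t\ge0$ and $x\in[0,1]$:

(a) $\mu_*\le\mu(t,\theta)\le K_0$ and $|\mu(t+x,\theta')-\mu(t,\theta)|\le K_0(x^\gamma+|\theta'-\theta|)$;

(b) $0\le g(t,\theta)\le\bar g(t)$ and $|g(t+x,\theta')-g(t,\theta)|\le\bar g(t)(x^\gamma+|\theta'-\theta|)$;

(c) $\int_0^\infty e^{-K_0t/T}g(t,\theta)\,dt\le\eta$.

The second condition defines the alternatives.

**Condition 2.** Let $p=3d+9$. We write $Q\in\mathcal S_n(M)$ if

(a) $E_Q\int_0^T\lambda(t)^p\,dt\le MT$;

(b) $E_Q\sum_{i\ge1}(t_i\wedge T-t_{i-1}\wedge T)^2\le MT$;

(c) $E_Q\sum_{i=1}^{N(T)}\big(\lambda(t_i)-h_i(x)\big)_+\le MTx^\gamma$ for all $x\in(0,1]$.

Part (c) is our notion of self-excitation. Shortly after an event, the intensity is not much lower than it was just before. Nothing like stationarity, mixing or finite memory is assumed.

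Our first result provides the confidence bound. For $u=u_n$ its error is of order $r_n$.

**Theorem 1.** *For every $M$ there is a constant $K$ such that the following hold for all $n$ and $1\le u\le T$.*

*(a) For all $Q\in\mathcal S_n(M)$,*
$$E_Q\sup_{\theta\in\Theta}\big(D_n(\theta)-\widehat D_n(u,\theta)\big)_+\le K\big(u^{-\gamma}+\sqrt{u/T}\big).$$

*(b) For all $\theta_0\in\Theta$ and $\delta\ge0$,*
$$E_{\theta_0}\sup_{|\theta-\theta_0|\le\delta}\big|\widehat D_n(u,\theta)-\kappa(\theta)\big|\le K\big(\delta+\sqrt{u/T}\big).$$

This also controls the original, unweighted statistic.

**Theorem 2.** *Let $M,\varepsilon>0$, and let $A_n(\theta)$ be the event*
$$D_n(\theta)>\kappa(\theta)\frac{N(T)}{\mu_*T}+\varepsilon .$$
*Uniformly over $Q\in\mathcal S_n(M)$:*

*(a) $Q\big(\text{for some }\theta,\ \|G_n(\cdot,\theta)\|\le\delta_n\text{ and }A_n(\theta)\text{ holds}\big)\to0$ whenever $\delta_n\to0$;*

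*(b) $Q\big(\text{the bootstrap test accepts and }A_n(\hat\theta_n)\text{ holds}\big)\to0$.*

In particular, the time change theorem has a converse that makes no mention of independence.

**Corollary 1.** *Let the model consist of one constant baseline $\mu$ and one fixed kernel $g$ with $g(0)=0$. Suppose that $(N,\lambda)$ extends to a stationary pair on $\mathbb R$ and satisfies Condition 2 for some $M$ and all $n$. If the empirical distribution of the residuals converges weakly, in probability, to the standard exponential law, then*
$$\lambda(t)=\mu+\int_{(-\infty,t)}g(t-s)\,dN(s)\quad\text{almost surely, for every }t.$$

We now turn to the opposite direction. It rests on the fact that the jumps of a Hawkes intensity can always be explained entirely by heterogeneity. Let $dv$ denote the uniform product measure on sequences $v=(v_0,v_1,\dots)$ in $(0,1)$.

**Theorem 3.** *Let $P^\circ$ be the law of a Hawkes process on $(0,\infty)$ with intensity $\nu$, a continuous positive baseline, and a continuous non-negative kernel whose value at zero is $\rho>0$. For almost every $v$ there is a law $Q_v$, with trivial $\mathcal F_0$ and intensity $\xi$, such that:*

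*(a) $\int Q_v\,dv=P^\circ$;*

*(b) $\xi$ is almost surely continuous at every event;*

*(c) under the joint law of $(v,N)$, and given the events before $t$, the variable $\xi(t)$ is Gamma distributed with mean $\nu(t)$ and variance $\rho\nu(t)$.*

By (c), the mean divergence between $\xi$ and $\nu$ is exactly $\rho$. In the next result a test $\varphi$ is any $[0,1]$-valued function of the observed path, read as a rejection probability.

**Theorem 4.** *For every $\varepsilon\in(0,1)$ there are $c,C,M>0$ with the following property for all large $n$. For every $\theta_0\in\Theta$ and every test $\varphi$ there is a $Q\in\mathcal S_n(M)$, with trivial $\mathcal F_0$, such that $E_Q\varphi\le E_{\theta_0}\varphi+\varepsilon$ and*
$$Q\Big(D_n(\theta)\ge\frac{\kappa(\theta_0)+cr_n}{1+C|\theta-\theta_0|}\ \text{ for all }\theta\in\Theta\Big)\ge1-\varepsilon .$$

Call a sequence of tests *omnibus* if, for all $M,\varepsilon>0$,
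$$\sup_{Q\in\mathcal S_n(M)}Q\big(\text{the test accepts and }\inf_\theta D_n(\theta)>\varepsilon\big)\to0 .$$

**Corollary 2.** *If $\sup_\theta\kappa(\theta)\to0$, then the bootstrap test is omnibus. Otherwise no sequence of tests with $\limsup_n\sup_\theta E_\theta\varphi_n<1$ is omnibus.*

Finally, the bounds match. Let $\tilde\theta_n$ be an estimator with $|\tilde\theta_n-\theta_0|=o_P(r_n)$ under $P_{\theta_0}$. Any $\sqrt T$-consistent estimator qualifies, as does $\tilde\theta_n=\theta_0$ for a simple hypothesis. Put
$$\pi_n(\varphi,M,a)=\sup_{Q\in\mathcal S_n(M)}Q\big(\varphi\text{ accepts and }D_n(\tilde\theta_n)>\kappa(\tilde\theta_n)+ar_n\big).$$

**Corollary 3.** *Let $\alpha,\varepsilon\in(0,1)$.*

*(a) For $C$ large enough, the test $\varphi_n$ that rejects when $\widehat D_n(u_n,\tilde\theta_n)>\kappa(\tilde\theta_n)+Cr_n$ satisfies $\limsup_nE_{\theta_0}\varphi_n\le\alpha$. For every $M$ there is an $a$ with $\pi_n(\varphi_n,M,a)\le\varepsilon$ for all $n$.*

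*(b) There are $M,a>0$ such that all tests with $\limsup_nE_{\theta_0}\varphi_n\le\alpha$ satisfy $\liminf_n\pi_n(\varphi_n,M,a)\ge1-\alpha-\varepsilon$.*

**Remark 1.** (a) Condition 2(c) cannot be dropped. The proof of Theorem 3(a) and (c) works for every $\rho>0$, whatever the kernel. If downward jumps are allowed, a divergence of any size can therefore be hidden.

(b) The alternatives in Theorem 4 are not stationary, and Condition 2 permits inhibition after a delay. Smaller classes may have smaller boundaries. In particular, we do not decide whether a linear Hawkes process with constant baseline can have exactly exponential residuals under a different Hawkes model with $g(0)>0$.

(c) Our statements about the bootstrap test concern its power. We neither prove nor use that its level tends to $\alpha$.

## 4 Examples

In the long-span setting, Condition 1(c) is subcriticality. Over compact subcritical parameter ranges, Condition 1 holds with $\gamma=1$ for a constant positive baseline and the kernels $ae^{-bt}$, $a(1+t/b)^{-1-c}$ and $ate^{-bt}$, where $b,c>0$. The bootstrap test is omnibus for the third family. For the first two, the detection boundary is $a$ plus a term of order $T^{-1/3}$.

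In the infill setting it suffices that $\mu>0$ and $g\ge0$ are Lipschitz on $[0,1]\times\Theta$. Extend $\mu$ as a constant in time and let $g$ fall linearly to zero on $[1,2]$. Then $\bar g_n$ can be taken to be a multiple of $T^{-1}1_{[0,2T]}$. The bootstrap test is thus omnibus in that setting for every such kernel.

Condition 2(b) holds whenever $\lambda$ is bounded away from zero, because the sum equals twice the integral of the time since the last event. Every Hawkes process that satisfies Condition 1 also satisfies Condition 2, by (5.1) and Lemma 1 below. So does a Cox process whose rate is bounded away from zero, has bounded $p$th moments and is $\gamma$-Hölder in $L^2$. Indeed, the left side of (c) is then $E\int_0^T\lambda(t)(\lambda(t)-\lambda(t+x))_+\,dt$.

Kling and Vetter (2024) accept a Poisson model for tropical eruptions and an exponential Hawkes model for extratropical ones. In large samples, and among self-exciting processes, these findings differ in strength. The first kind certifies the fitted intensity. The second leaves room for a divergence as large as the fitted amplitude, whichever test is used.

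## 5 Proofs

The letter $K$ denotes constants that depend only on $\Theta$, $\gamma$, the constants in Condition 1 and the order of the moments involved. Where Condition 2 is assumed, they may also depend on $M$. Time integrals without limits run over $(0,T]$. Put $\widetilde N(t)=N(t)-\int_0^t\lambda$ and
$$B(t)=K_0+\int_{(0,t)}\bar g(t-s)\,dN(s).$$
By Condition 1,
$$\mu_*\le\lambda_\theta\le B,\qquad|\lambda_\theta-\lambda_{\theta'}|\le B|\theta-\theta'|,\qquad|\lambda_\theta(t)-\lambda_\theta(s+)|\le2B(s)(t-s)^\gamma. \tag{5.1}$$
The last bound holds if $0<t-s\le1$ and $(s,t)$ contains no event. Moreover, $B(t)\le2B(s)$ whenever $(s,t)$ contains no event.

We use two standard tools. The first is Rosenthal's inequality. For martingale differences $d_i$ with conditional variances $\sigma_i^2$ and $j\ge2$, it gives $E|\sum d_i|^j\le KE\{(\sum\sigma_i^2)^{j/2}+\sum|d_i|^j\}$ (Hall and Heyde, 1980, Theorem 2.12). For predictable $H$, its point process version (Wood, 1999) and Jensen's inequality give
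$$E\Big|\int H\,d\widetilde N\Big|^j\le KE\Big\{\Big(\int H^2\lambda\Big)^{j/2}+\int|H|^j\lambda\Big\}\le KT^{j/2-1}E\int|H|^j(1+\lambda)^{j/2}. \tag{5.2}$$

The second is chaining (van der Vaart and Wellner, 1996, Theorem 2.2.4). Let $k=d+3$, so that $p=3k$, and let $\|\cdot\|_k$ be the $L^k$ norm. If a continuous random function $Z$ on $\Theta$ satisfies $\|Z(\theta)\|_k\le A$ and $\|Z(\theta)-Z(\theta')\|_k\le A|\theta-\theta'|$, then
$$E\sup_\theta|Z(\theta)|\le KA. \tag{5.3}$$

The following moment bounds are proved in Section 5.6.

**Lemma 1.** *Let $j\ge2$.*

*(a) For any intensity $\lambda$ we have $E\int B^j\le K(T+E\int\lambda^j)$.*

*(b) For all $\theta\in\Theta$ and $t\le T$ we have $E_\theta B(t)^j\le K$.*

By Hölder's inequality, Condition 2(a) thus implies
$$E_Q\int B^a\lambda^b\le KT\qquad\text{for }a,b\ge0,\ a+b\le3k. \tag{5.4}$$

### 5.1 Proof of Theorem 1

Sums run over $1\le i\le N(T)$. Write $\ell_i=\lambda(t_i)$, $B_i=B(t_i)$, $\Delta_i=t_{i+1}-t_i$ and $E_i=E(\,\cdot\mid\mathcal F_{t_i})$. Let
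$$X_i(\theta)=(1+u)w_i(\theta)e^{-u\tau_{i+1}(\theta)},$$
with $X_i=0$ if $t_{i+1}=\infty$. Since $1\le w_i\le K$, the term with $i=N(T)$ is at most $Ku$. Expanding the square in $D_n$ gives
$$T\big(D_n(\theta)-\widehat D_n(u,\theta)\big)\le\int\frac{\lambda^2}{\lambda_\theta}-\sum X_i(\theta)+2\widetilde N(T)+Ku. \tag{5.5}$$

We have no upper bound on the hazard just after an event, so we first lengthen the gaps. Put $\bar h_i(x)=(\ell_i\wedge h_i(x))1_{\{x\le1\}}$ and
$$\Delta_i'=\inf\Big\{x:\int_0^x\bar h_i>\int_0^{\Delta_i}h_i\Big\}.$$
Then $\Delta_i'\ge\Delta_i$, and $\Delta_i'$ is $\mathcal F_{t_{i+1}}$-measurable with values in $[0,1]\cup\{\infty\}$. Given $\mathcal F_{t_i}$, the variable $\int_0^{\Delta_i}h_i$ is distributed as the minimum of a standard exponential variable and $\int_0^\infty h_i$. Hence $\Delta_i'$ has the conditional density $f_i(x)=\bar h_i(x)\exp(-\int_0^x\bar h_i)$ on $(0,\infty)$, with the remaining mass at infinity. With $\omega_i(x)=(\ell_i-h_i(x))_+1_{\{x\le1\}}$,
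$$\ell_i-\omega_i(x)-(\ell_i+\ell_i^2)x\le f_i(x)\le\ell_i,\qquad x>0. \tag{5.6}$$

Define $Y_i(\theta)=uw_i(\theta)\exp(-u\lambda_\theta(t_i+)\Delta_i')$. If $\Delta_i'$ is finite, (5.1) gives $\tau_{i+1}(\theta)\le\lambda_\theta(t_i+)\Delta_i'+2B_i(\Delta_i')^{1+\gamma}$. From $e^{-y}\ge1-y$ we obtain
$$X_i(\theta)\ge Y_i(\theta)-R_i,\qquad R_i=Ku^2B_i(\Delta_i')^{1+\gamma}e^{-u\mu_*\Delta_i'},$$
where $Y_i=R_i=0$ if $\Delta_i'=\infty$. The upper bound in (5.6) yields $E_iR_i\le KB_i\ell_iu^{-\gamma}$. Since $\lambda_\theta(t_i+)=w_i(\theta)\lambda_\theta(t_i)$, the lower bound yields
$$E_iY_i(\theta)\ge\frac{\ell_i}{\lambda_\theta(t_i)}-R_i',\qquad R_i'=Ku\int_0^1e^{-u\mu_*x}\omega_i(x)\,dx+K\frac{\ell_i+\ell_i^2}{u}.$$
Neither remainder depends on $\theta$. By (5.4) and Condition 2(c),
$$E\sum(R_i+R_i')\le KTu^{-\gamma}. \tag{5.7}$$
Setting $Z_1(\theta)=\sum(Y_i(\theta)-E_iY_i(\theta))$ and $Z_2(\theta)=\int(\lambda/\lambda_\theta)\,d\widetilde N$, we have shown that
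$$\sum X_i(\theta)\ge\int\frac{\lambda^2}{\lambda_\theta}+Z_1(\theta)+Z_2(\theta)-\sum(R_i+R_i'). \tag{5.8}$$

The function $\theta\mapsto\lambda/\lambda_\theta$ and its Lipschitz constant are at most $KB\lambda$. Hence (5.2)–(5.4) give $E\sup_\theta|Z_2(\theta)|\le K\sqrt T$.

Likewise, $Y_i$ and its Lipschitz constant in $\theta$ are at most $\bar Y_i=KuB_ie^{-u\mu_*\Delta_i'/2}$. By (5.6), $E_i\bar Y_i^j\le Ku^{j-1}B_i^j\ell_i$. Rosenthal's inequality therefore bounds the $k$th moments of $Z_1(\theta)$ and of $(Z_1(\theta)-Z_1(\theta'))/|\theta-\theta'|$ by
$$Ku^{k/2}E\Big(\sum B_i^2\ell_i\Big)^{k/2}+Ku^{k-1}E\sum B_i^k\ell_i .$$
The second expectation equals $E\int B^k\lambda^2\le KT$. For the first, write $\sum B_i^2\ell_i=\int B^2\lambda^2+\int B^2\lambda\,d\widetilde N$. Jensen's inequality, (5.2) with $j=k/2$, and (5.4) bound it by $KT^{k/2}$. As $u\le T$, the display is at most $K(uT)^{k/2}$, and (5.3) gives $E\sup_\theta|Z_1(\theta)|\le K\sqrt{uT}$. Part (a) now follows from (5.5), (5.7), (5.8) and $E|\widetilde N(T)|\le K\sqrt T$.

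For (b), work under $P_{\theta_0}$. Up to an error of at most $Ku$,
$$T\big(\widehat D_n(u,\theta_0)-\kappa(\theta_0)\big)=\sum\big(X_i(\theta_0)-w_i(\theta_0)\big)+\int\Big(\frac{\kappa(\theta_0)}{\lambda_{\theta_0}}-1\Big)d\widetilde N .$$
Given $\mathcal F_{t_i}$, the residual $\tau_{i+1}(\theta_0)$ is standard exponential. The summands are thus martingale differences with conditional variances $w_i^2u^2/(1+2u)\le Ku$. By Lemma 1(b), the right side has second moment at most $KuT$.

The Lipschitz constant of $X_i$ in $\theta$ is at most $KuB_ie^{-u\mu_*\Delta_i/2}$. Its conditional mean is at most $KB_i^2$, because the conditional density of $\Delta_i$ is at most $2B_i$. By (5.1) and Lemma 1(b), the Lipschitz constant of $\widehat D_n(u,\cdot)-\kappa$ has mean at most $K$. ∎

### 5.2 Proof of Theorem 2

Fix $u\ge1$ and $z>0$. Since $w_i\le1+\kappa(\theta)/\mu_*$,
$$\sum_{i=1}^{N(T)-1}X_i(\theta)\le\Big(1+\frac{\kappa(\theta)}{\mu_*}\Big)N(T)\big(1+(1+u)G_n(u,\theta)\big). \tag{5.9}$$

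Next we bound $\int\lambda_\theta$. The events cut $(0,T]$ into intervals. For such an interval $I$, the number $\tau=\int_I\lambda_\theta$ satisfies
$$\tau\le\frac{1-e^{-z\tau}}z+z^{1/3}\tau^{4/3},\qquad\tau^{4/3}\le|I|^{2/3}\Big(\int_IB^2\Big)^{2/3}\le|I|^2+\int_IB^2 .$$
The first bound uses $y-1+e^{-y}\le y^{4/3}$, and the second uses the Cauchy–Schwarz and Young inequalities. Sum over the intervals, bounding the fraction by $1/z$ for the last, incomplete one. This gives
$$\int\lambda_\theta\le N(T)+\frac{N(T)|G_n(z,\theta)|+1}{z}+z^{1/3}TW, \tag{5.10}$$
where $W$ does not depend on $\theta$, and $E_QW\le K$ by Condition 2(b) and (5.4).

On $[y,\infty)$ the function $G_n(\cdot,\theta)$ has Lipschitz constant at most $1+1/y$. Since $\beta$ is positive, $\|G_n(\cdot,\theta)\|\le\delta_n$ forces $|G_n(u,\theta)|$ and $|G_n(z,\theta)|$ below a deterministic null sequence. For all such $\theta$, (5.9) and (5.10) give
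$$D_n(\theta)-\kappa(\theta)\frac{N(T)}{\mu_*T}\le\sup_{\theta'}\big(D_n(\theta')-\widehat D_n(u,\theta')\big)_++z^{1/3}W+o(1)\Big(1+\frac{N(T)}T\Big).$$
By Theorem 1(a), the right side has mean at most $K(u^{-\gamma}+z^{1/3})+o(1)$, uniformly in $Q$. Apply Markov's inequality, let $n\to\infty$, and then let $u\to\infty$ and $z\to0$. This proves (a).

For (b) we show that, for every $\delta>0$,
$$\sup_{\theta_0}P_{\theta_0}\big(\|G_n(\cdot,\hat\theta_n)\|>\delta\big)\to0. \tag{5.11}$$
The bootstrap quantile exceeds $\delta$ only if more than a fraction $\alpha$ of the simulated statistics do. Whatever the data, this has probability at most $1/\alpha$ times the left side of (5.11). So for some $\delta_n\to0$ the quantile is at most $\delta_n$ with probability tending to one uniformly, and (b) follows from (a).

Under $P_{\theta_0}$, the log-likelihood ratio of $\theta$ to $\theta_0$ is
$$\int\log\frac{\lambda_\theta}{\lambda_{\theta_0}}\,d\widetilde N-\int\Big(\lambda_{\theta_0}\log\frac{\lambda_{\theta_0}}{\lambda_\theta}-\lambda_{\theta_0}+\lambda_\theta\Big).$$
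It is non-negative at $\hat\theta_n$. By (5.1)–(5.3) and Lemma 1(b), the supremum of the first term has mean at most $K\sqrt T$. The second integrand is at least $(\sqrt{\lambda_\theta}-\sqrt{\lambda_{\theta_0}})^2$. The Cauchy–Schwarz inequality now gives $E_{\theta_0}\int|\lambda_{\hat\theta_n}-\lambda_{\theta_0}|\le KT^{3/4}$. Furthermore,
$$|G_n(u,\hat\theta_n)|\le|G_n(u,\theta_0)|+\frac u{N(T)}\int|\lambda_{\hat\theta_n}-\lambda_{\theta_0}| .$$
Here $N(T)\ge\mu_*T+\widetilde N(T)$, and the $\tau_i(\theta_0)$ are independent standard exponential variables. For each $u$, both terms therefore tend to zero in probability, uniformly in $\theta_0$. Since $|G_n|\le1$, dominated convergence gives (5.11). ∎

### 5.3 Proof of Theorem 3

Let $q_m$ be the quantile function of the Gamma law with shape $m/\rho$ and scale $\rho$. This law has mean $m$ and variance $\rho m$. Its Lorenz curve
$$\Psi_m(y)=\frac1m\int_0^yq_m(z)\,dz$$
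is an increasing diffeomorphism of $(0,1)$ with $\Psi_m(y)\le y$. Size-biasing a Gamma law raises its shape by one, which means that
$$q_{m+\rho}(\Psi_m(y))=q_m(y). \tag{5.12}$$

Fix a locally finite path of $N$ with no event at an integer. On each block $(j,j+1]$ define a left-continuous function $V$ by $V(j+)=v_j$ and
$$V'=\nu\,\big(V-\Psi_\nu(V)\big)\ \text{ between events},\qquad V(t_i+)=\Psi_{\nu(t_i)}(V(t_i)). \tag{5.13}$$
Set $\xi(t)=q_{\nu(t)}(V(t))$.

We check that $V$ is well defined. Between events, the right side of the differential equation is continuous and non-negative, and it has the continuous derivative $\nu-q_\nu(V)$ in $V$. It is bounded by $\nu V$ and by $\int_V^1q_\nu$. A Gamma variable $X$ as above has $Ee^{X/(2\rho)}=2^{m/\rho}$, so $q_m(z)\le2m-2\rho\log(1-z)$. Consequently $\log V$ and $\log(1-\log(1-V))$ have bounded derivatives on bounded intervals without events. No solution reaches $0$ or $1$ in finite time, forwards or backwards, and the flow is an increasing diffeomorphism of $(0,1)$.

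Since $\nu$ jumps by $\rho$ at each event, (5.12) shows that $\xi$ is continuous on every block. This gives (b).

For $t\in(j,j+1]$, the map $v_j\mapsto V(t)$ is a finite composition of increasing diffeomorphisms of $(0,1)$. By the chain rule and the variational equation for (5.13), its derivative is
$$L_j(t)=\prod_{j<t_i<t}\frac{\xi(t_i)}{\nu(t_i)}\,\exp\Big(-\int_j^t(\xi-\nu)\Big).$$
Thus, for every fixed path and every measurable $f\ge0$,
$$\int_0^1f(V(t))L_j(t)\,dv_j=\int_0^1f(y)\,dy. \tag{5.14}$$

The functional $\xi$ is positive and predictable. Let $Q_v$ be the law obtained by generating events successively with this intensity, up to a possible explosion. Events at integers have probability zero. By the likelihood formula (Daley and Vere-Jones, 2003, Proposition 7.2.III), on finite configurations in $(0,t)$ the law $Q_v$ has density
$$L_0(1)\cdots L_{j-1}(j)\,L_j(t)$$
with respect to $P^\circ$. For a fixed path, each factor depends on $v$ only through its own coordinate. By (5.14) with $f=1$, the density integrates to one over $v$. Hence almost no $Q_v$ explodes, and (a) holds.

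Let $\bar Q$ be the joint law of $(v,N)$. With general $f$, (5.14) shows that under $\bar Q$, for $t\in(j,j+1]$,
$$V(t)\text{ is uniform and independent of }\big(v_0,\dots,v_{j-1},N|_{(0,t)}\big). \tag{5.15}$$
This proves (c). ∎

### 5.4 Proof of Theorem 4

We raise the kernel near zero by an amount that is hard to detect, and then apply Theorem 3. For $c\in(0,1]$, let $P^\circ$ and $\nu$ belong to the baseline $\mu(\cdot,\theta_0)$ and the kernel
$$g^\circ(t)=g(t,\theta_0)+cr_n(1-u_nt)_+,\qquad\text{so that }\rho=\kappa(\theta_0)+cr_n .$$
The added term has $\gamma$-Hölder constant at most $r_nu_n^\gamma=1$, and its integral tends to zero. Replace $\bar g$, $K_0$ and $\eta$ by $\bar g+1_{[0,1]}$, $K_0+2$ and $(1+\eta)/2$. For large $n$, Condition 1 then holds for the perturbed process as well. In particular, (5.1) applies to $\nu$ and Lemma 1(b) applies to $P^\circ$.

Under $P^\circ$, the number of events in a subinterval of $(0,T]$ of length at most $1/u_n$ has second moment at most $K/u_n$. The Kullback–Leibler divergence of $P^\circ$ from $P_{\theta_0}$ on $(0,T]$ is therefore at most
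$$E^\circ\int\frac{(\nu-\lambda_{\theta_0})^2}{\lambda_{\theta_0}}\le Kc^2r_n^2\frac T{u_n}=Kc^2 .$$
By Pinsker's inequality we can fix $c$ so that, for every test,
$$E^\circ\varphi\le E_{\theta_0}\varphi+\varepsilon/2. \tag{5.16}$$

Take $Q_v$, $\xi$ and $\bar Q$ from Section 5.3, and write $E_v$ and $\bar E$ for the expectations. For integers $l\ge1$ and $t\le T$,
$$\bar E\xi(t)^l=E^\circ\prod_{i=0}^{l-1}(\nu(t)+i\rho)\le K. \tag{5.17}$$

*Most $Q_v$ satisfy Condition 2.* Under $\bar Q$, the left sides of Condition 2(a) and (b) are at most $KT$. The first bound is (5.17). The second holds because $N$ has law $P^\circ$ and $\nu\ge\mu_*$, as noted in Section 4. For part (c) we need an estimate whose proof is in Section 5.7.

**Lemma 2.** *For $0<\rho\le K_0$, $m\ge\mu_*$ and $0<y<1$ we have $0\le\partial_mq_m(y)\le K(1+q_m(y))$.*

Let $s<t$ lie in one block, with no event in $(s,t)$. Then $V(t)\ge V(s+)$ and $\xi(s)=\xi(s+)$. Lemma 2 and (5.1) give
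$$\xi(s)-\xi(t)\le q_{\nu(s+)}(V(s+))-q_{\nu(t)}(V(s+))\le KB(s)(1+\xi(s))(t-s)^\gamma. \tag{5.18}$$
This holds for every path, including the path stopped at $t_i$, which defines $h_i$. If $t_i+x$ lies in the next block, we use $(\xi(t_i)-h_i(x))_+\le\xi(t_i)$ instead. So the left side of Condition 2(c) for $Q_v$ is at most
$$Kx^\gamma E_v\int B(1+\xi)\xi+E_vJ(x),\qquad J(x)=\int\xi(t)^2\,1_{\{\lceil t\rceil-t<x\}}\,dt .$$

We claim that $J(x)\le x^\gamma J^*$ for all $x$, where $\bar EJ^*\le KT$. If $\gamma<1$, take $J^*=\int\xi(t)^2(\lceil t\rceil-t)^{-\gamma}dt$ and use (5.17). If $\gamma=1$, then $\xi$ is absolutely continuous on each block, and (5.18) gives $\xi'\ge-KB(1+\xi)$ almost everywhere. With $e_j=(j+1)\wedge T$,
$$\sup_{(j,e_j]}\xi^2\le\xi(e_j)^2+K\int_j^{e_j}B(1+\xi)^2 .$$
Take $J^*$ to be the sum of the right sides over $0\le j<T$, and use (5.17) and Lemma 1(b).

Markov's inequality in $v$ now provides an $M$ such that $Q_v\in\mathcal S_n(M)$ outside a set of measure at most $\varepsilon/4$.

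*Most $Q_v$ are far from the model.* With $\lambda=\xi$ we have
$$D_n(\theta)=\frac1T\int\frac{(\nu-\lambda_\theta)^2+\rho\nu}{\lambda_\theta}+Z(\theta),\qquad Z(\theta)=\frac1T\sum_{0\le j<T}\int_j^{e_j}\Big\{\frac{\xi^2-\nu(\nu+\rho)}{\lambda_\theta}-2(\xi-\nu)\Big\}.$$
By (5.15), the $j$th summand is centred given $v_0,\dots,v_{j-1}$ and $N|_{(0,j]}$, so the summands are martingale differences. They and their Lipschitz constants in $\theta$ have bounded $k$th moments, by (5.17) and Lemma 1(b). Rosenthal's inequality and (5.3) give
$$\bar E\sup_\theta|Z(\theta)|\le KT^{-1/2}=o(r_n).$$
Since $\nu\ge\lambda_{\theta_0}$, Jensen's inequality and (5.1) give
$$\frac1T\int\frac\nu{\lambda_\theta}\ge\Big(\frac1T\int\frac{\lambda_\theta}{\lambda_{\theta_0}}\Big)^{-1}\ge\Big(1+\frac{|\theta-\theta_0|}{\mu_*T}\int B\Big)^{-1}.$$
Recall that $\bar E\int B\le KT$ and that $\Theta$ is bounded. For $C$ large and then $n$ large, the event
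$$D_n(\theta)\ge\frac{\kappa(\theta_0)+cr_n/2}{1+C|\theta-\theta_0|}\quad\text{for all }\theta$$
thus has $\bar Q$-probability at least $1-\varepsilon^2/4$. Its $Q_v$-probability is at least $1-\varepsilon$ outside a set of $v$ of measure at most $\varepsilon/4$.

*Choice of $v$.* The remaining $v$ have measure at least $1-\varepsilon/2$. Let $a\le1$ be the infimum of $E_v\varphi$ over them. By Theorem 3(a),
$$E^\circ\varphi\ge a(1-\varepsilon/2)\ge a-\varepsilon/2,$$
and the first inequality is strict if the infimum is not attained. So one of these $v$ has $E_v\varphi\le E^\circ\varphi+\varepsilon/2$. Together with (5.16), this proves the theorem with $c/2$ in place of $c$. None of the constants depends on $\theta_0$ or $\varphi$. ∎

### 5.5 Proofs of the corollaries

For Corollary 1, dominated convergence gives $\|G_n\|\to0$ in probability, so $D_n\to0$ in probability by Theorem 2(a). By the Cauchy–Schwarz inequality, $T^{-1}\int|\lambda-\lambda_\theta|\to0$ in probability. This variable is bounded in $L^2$, so its mean also tends to zero. The events before time zero contribute $EN(1)\int_t^\infty g$ to the mean of the right side of the asserted identity, and this tends to zero as $t\to\infty$. By stationarity, the mean absolute difference of the two sides does not depend on $t$. Hence it vanishes.

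The first claim of Corollary 2 follows from Theorem 2(b) and $E_QN(T)\le KT$. For the second, choose a subsequence and parameters $\theta_0$ along which $\kappa(\theta_0)$ stays bounded away from zero. Then apply Theorem 4 with $2\varepsilon<1-\limsup_n\sup_\theta E_\theta\varphi_n$.

Corollary 3(a) follows from Theorem 1 with $u=u_n$ and $\delta=r_n$, together with Markov's inequality. For (b), take $c,C,M$ from Theorem 4 for $\varepsilon/2$. Since $\kappa$ is bounded and Lipschitz, there is a $\delta>0$ such that $|\theta-\theta_0|\le\delta r_n$ implies
$$\frac{\kappa(\theta_0)+cr_n}{1+C|\theta-\theta_0|}>\kappa(\theta)+\frac c2r_n .$$
Apply Theorem 4 to the test $\max(\varphi_n,1_{\{|\tilde\theta_n-\theta_0|>\delta r_n\}})$, whose asymptotic size at $\theta_0$ is still at most $\alpha$. This gives the claim with $a=c/2$. ∎

### 5.6 Proof of Lemma 1

Let $0\le f\le\bar g$ and fix $t\le T$. The first inequality in (5.2) and Jensen's inequality give
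$$E\Big|\int_{(0,t)}f(t-s)\,d\widetilde N(s)\Big|^j\le K\int_0^t\bar g(t-s)\,E\big(1+\lambda(s)^{j/2}\big)\,ds. \tag{5.19}$$
Taking $f=\bar g$ and applying Jensen's inequality to the compensator as well, we get
$$EB(t)^j\le K+K\int_0^t\bar g(t-s)E\lambda(s)^j\,ds. \tag{5.20}$$
Integration over $t$ proves (a).

Under $P_\theta$, put $m(t)=\|\lambda_\theta(t)\|_j$ and $m^*=\sup_{t\le T}e^{-K_0t/T}m(t)$. This supremum is finite, because $\lambda_\theta\le K_0(1+N)$ and so $N$ is dominated by a linear birth process. By Minkowski's inequality and (5.19) with $f=g(\cdot,\theta)$,
$$m(t)\le K_0+\int_0^tg(t-s,\theta)m(s)\,ds+K(1+m^*)^{1/2}.$$
Condition 1(c) gives $m^*\le\eta m^*+K(1+m^*)^{1/2}$, hence $m^*\le K$. Now (5.20) proves (b). ∎

### 5.7 Proof of Lemma 2

Put $a=m/\rho$ and $x=q_m(y)/\rho$, and let $X$ have density $f(z)=z^{a-1}e^{-z}/\Gamma(a)$. Differentiating $P(X>x)=1-y$ with respect to $a$ gives
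$$\partial_mq_m(y)=\frac{\operatorname{Cov}(\log X,1_{\{X>x\}})}{f(x)} .$$
Non-decreasing functions of $X$ have non-negative covariance with the indicator, which proves the lower bound.

For the upper bound, let $b=\min(1,a/2)$ and $\chi(z)=z/a+(2/b)(z/a)^{1-b}$, and define
$$\psi(z)=-\frac{(\chi f)'(z)}{f(z)}=\frac{z-a}a+\frac2b\,a^{b-1}\big(z^{1-b}-(a-b)z^{-b}\big).$$
Since $\chi f$ vanishes at zero and at infinity, $E\psi(X)=0$ and $\operatorname{Cov}(\psi(X),1_{\{X>x\}})=\chi(x)f(x)$. Moreover, $a-b\ge a/2$ implies
$$\psi'(z)\ge\frac1a+\frac{(a/z)^b}{z}\ge\frac1z,$$
as one sees by treating $z\ge a$ and $z\le a$ separately. So $\psi-\log$ is non-decreasing, and
$$\partial_mq_m(y)\le\chi(x)\le\Big(1+\frac2b\Big)\Big(1+\frac{q_m(y)}m\Big).$$
The claim follows from $m\ge\mu_*$ and $a\ge\mu_*/K_0$. ∎
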